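# LATENT MANIFOLD DIMENSION NEAR THE REACH BOUNDARY: SHARP STABILITY AND THE CRITICAL DIFFUSION SCALE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under normal tubular noise of size $\xi_0$, the dimension of a latent manifold with reach at least $\tau_0$ is known to be identifiable when the margin $\gamma=1-2\xi_0/\tau_0$ is positive. That result is qualitative, and the accompanying guarantee for diffusion scores needs a thin tube. We ask: **(Q1)** How far apart are observed laws of different latent dimension, and **(Q2)** up to which diffusion scale does the difference remain visible? Our only quantitative assumptions on the latent model are lower bounds on its reach and density. For (Q1), the total variation distance between the models of dimensions $d<k$ has exact order $\gamma^{d/2}$. This also determines the order of the minimax error exponent as $\gamma\downarrow0$. For (Q2), there is a critical scale $\sigma^2\asymp\tau_0^2\gamma/\log(e/\gamma)$, sharp including the logarithm. Below it, any score with polynomially small $L^2$ error yields the dimension, without control of its Jacobian. Far above it, laws of different dimension can have scores that agree to every polynomial order in $\gamma$. No constant depends on the ambient dimension.

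## 1 INTRODUCTION

Diffusion models are increasingly used to measure intrinsic dimension [21, 14, 18]. When data only lie near a manifold, one must first know that there is a dimension to measure. The paper [1] studies this issue for noise that is normal to the manifold and bounded by $\xi_0$. Its Theorems 2.1 and 2.2 show that the observed law determines the *latent manifold dimension* (LMD) if $2\xi_0<\tau_0$, and need not do so at equality. Its Theorem 4.2 recovers the LMD from the local Hessian spectral dimension (LHSD) at diffusion scales $\xi_0\ll\sigma\ll\tau_0$.

The identifiability theorem says that certain model classes are disjoint, but gives no distance between them. The recovery theorem applies only when $\xi_0/\tau_0$ is below a small constant that depends on the ambient dimension and on smoothness bounds. It also needs an accurate score Jacobian, which score matching does not directly control.

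In terms of the margin $\gamma:=1-2\xi_0/\tau_0$, we study two questions:

- **(Q1)** What is the distance between the models of two different latent dimensions?
- **(Q2)** What is the largest diffusion scale at which an approximate score still reveals the LMD?

We prove the following results.

- **Sharp stability of LMD.** The models of dimensions $d<k$ are at total variation distance $\asymp\gamma^{d/2}$ (Theorem 2.2). The main step is geometric: the part of a $k$-manifold outside the open $\tau_0$-tube of a $d$-manifold is, quantitatively, at least $(k-d)$-dimensional (Theorem 2.1).
- **Minimax error exponent.** Among dimensions at most $K$, the optimal error probability from $n$ observations is $\exp(-\Theta(n\gamma^{(K-1)/2}))$ for small $\gamma$ and large $n$ (Theorems 3.1 and 3.2). The estimator needs to know only $\tau_0$.
- **The critical diffusion scale.** For every $\gamma>0$ and $\sigma^2\le c\tau_0^2\gamma/\log(e/\gamma)$, an $L^2$-accurate score and Gaussian-corrupted queries achieve the same error bound (Theorem 4.1). If $\sigma^2$ exceeds this scale by an unbounded factor, no polynomial score accuracy and query count suffice (Theorem 4.2).

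The recovery and separation guarantees apply to the classes of [1]. The matching impossibility results concern the larger class of Definition 2.1, which has no upper bound on the latent density. Appendix A discusses earlier work, and Appendices B–E contain the proofs.

## 2 TUBULAR NOISE MODEL AND STABLE IDENTIFIABILITY

To answer **(Q1)**, we fix the model (Section 2.1), measure how badly a manifold fails to fit in a lower-dimensional tube (Section 2.2), and convert this into a distance between laws (Section 2.3).

### 2.1 Tubular noise model

Rescale lengths so that $\tau_0=1$, and assume $\gamma=1-2\xi_0\in(0,1]$. Fix $f_->0$ and a bound $K$ on the latent dimension, with $2\le K\le D-1$. The positive constants $c,C,\gamma_0$ depend only on $K$ and $f_-$.

Let $\mathfrak M_r$ be the family of compact, connected, boundaryless, embedded $C^3$ submanifolds of $\mathbb R^D$ with dimension $r$ and reach at least $1$.

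**Definition 2.1** (Tubular class). *For $1\le r\le K$, the class $\mathcal Q_r$ consists of the laws of $Y=X+\xi$ such that, for some $M\in\mathfrak M_r$,*

$$X\in M,\quad \xi\perp T_XM,\quad \|\xi\|\le\xi_0\quad\text{a.s.},\qquad \mathcal L(X)\ge f_-\operatorname{vol}_M .$$

Equivalently, the law is carried by the closed $\xi_0$-tube of $M$, and its image under the nearest-point projection $\pi_M$ dominates $f_-\operatorname{vol}_M$. The classes of [1] additionally bound the latent density from above and bound derivatives of the density and of an atlas. After rescaling, they are subclasses of ours.

The next condition lets the model contain unit spheres. Only the impossibility results use it.

**Assumption 2.1** (Richness). *$3f_-\operatorname{vol}(\mathbb S^r)\le1$ for $1\le r\le K$.*

### 2.2 The uncovered set

For $M\in\mathfrak M_d$ and $N\in\mathfrak M_k$, define

$$\mathcal B=\mathcal B(M,N):=\{y\in N:\operatorname{dist}(y,M)\ge1\}.$$

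**Theorem 2.1** (Size of the uncovered set). *If $1\le d<k$, then for every $h>0$ the set $\mathcal B$ contains at least*

$$\binom kd^{-1}(200\,k\,h)^{-(k-d)}$$

*points at mutual distance at least $h$.*

Appendix C.2 gives the proof. We find a point of $\mathcal B$ near which $N\setminus\mathcal B$ has no homology in degrees $d$ and above. This forces $\mathcal B$ to meet the $d$-skeleton of every cube in a family of translates around that point. Averaging over the family gives the count.

The exponent $k-d$ is optimal. If $M$ and $N$ are unit spheres in $\mathbb R^{k+1}$, each passing through the center of the other, then $\mathcal B$ is exactly a $(k-d)$-sphere (Appendix C.4).

### 2.3 Sharp separation of the model classes

Because the noise is normal, a latent point within $c\sqrt\gamma$ of $\mathcal B$ always produces an observation outside the $\xi_0$-tube of $M$. A single uncovered point therefore accounts for mass of order $\gamma^{k/2}$. Theorem 2.1 raises this to the optimal order.

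**Theorem 2.2** (Sharp stability of LMD). *Let $1\le d<k\le K$.*

*(i) Every $Q\in\mathcal Q_d$ and $Q'\in\mathcal Q_k$ satisfy $\|Q-Q'\|_{\rm TV}\ge c\gamma^{d/2}$.*

*(ii) Under Assumption 2.1, some $Q\in\mathcal Q_d$ and $Q'\in\mathcal Q_k$ satisfy $\|Q-Q'\|_{\rm TV}\le C\gamma^{d/2}$.*

The proofs are in Appendices C.3 and C.4. Part (i) contains [1, Theorem 2.1]. It also shows that the LMD stays identifiable after arbitrary contamination of a fraction $c\gamma^{d/2}$ of the law.

The laws in (ii) can be given $C^\infty$ latent densities (Remark C.1). Hence the exponent is also optimal for the classes of [1], among bounds that do not involve their upper bounds on the density and its derivatives.

## 3 TUBE FITTING: CONSTRUCTION AND STATISTICAL ESTIMATION

We next determine what can be done with direct observations. This is the benchmark for the score-based results of Section 4.

### 3.1 The estimator

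**Definition 3.1** (Trimmed tube dimension). *For $\theta\ge0$ and $z_1,\dots,z_n\in\mathbb R^D$, let $\widehat d_\theta(z_1,\dots,z_n)$ be the least $r\in\{1,\dots,D-1\}$ for which some $M\in\mathfrak M_r$ satisfies*

$$\#\{i:\operatorname{dist}(z_i,M)\ge1/2\}\le\theta n.$$

*If there is no such $r$, set $\widehat d_\theta=D$.*

For each $r$, the samples admitting such an $M$ form an open set, so $\widehat d_\theta$ is Borel. The untrimmed version $\widehat d_0$ does not use $\xi_0$, $f_-$ or $K$.

### 3.2 Minimax error exponent

Define

$$\mathfrak R_n:=\inf_{\widehat d}\ \max_{k\le K}\ \sup_{Q\in\mathcal Q_k}Q^n(\widehat d\ne k),\qquad n_\gamma:=\gamma^{-K/2}\log(e/\gamma).$$

**Theorem 3.1** (Minimax lower bound). *Under Assumption 2.1, for $\gamma\le\gamma_0$ and all $n$,*

$$\mathfrak R_n\ge\tfrac12\exp\big(-Cn\gamma^{(K-1)/2}\big).$$

**Theorem 3.2** (Minimax upper bound). *If $n\ge Cn_\gamma$, then for every $k\le K$ and $Q\in\mathcal Q_k$,*

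$$Q^n(\widehat d_0\ne k)\le\exp\big(-cn\gamma^{(K-1)/2}\big).$$

Thus $-\log\mathfrak R_n\asymp n\gamma^{(K-1)/2}$ when both theorems apply. Appendix D proves them.

## 4 SCALE-DEPENDENT RECOVERY OF LATENT MANIFOLD DIMENSION

We turn to **(Q2)**. Let $W=Y+\sigma G$, where $Y\sim Q$ and $G\sim\mathcal N(0,I_D)$ are independent. Write $Q_\sigma$ for its law, $q_{Q,\sigma}$ for its density, and

$$\mathsf m_{Q,\sigma}(w):=\mathbb E(Y\mid W=w)=w+\sigma^2\nabla\log q_{Q,\sigma}(w).$$

A learned score $\widehat s$ defines the denoiser $\widehat{\mathsf m}(w)=w+\sigma^2\widehat s(w)$. Its excess denoising score matching loss [22] is

$$\mathcal E_{Q,\sigma}(\widehat{\mathsf m}):=\mathbb E\|\widehat{\mathsf m}(W)-\mathsf m_{Q,\sigma}(W)\|^2=\sigma^4\,\mathbb E\|\widehat s(W)-\nabla\log q_{Q,\sigma}(W)\|^2 .$$

A *procedure at scale $\sigma$* receives a fixed Borel denoiser and independent queries $W_1,\dots,W_n\sim Q_\sigma$, and returns a dimension.

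### 4.1 Below the critical scale

Gaussian corruption moves a point by order $\sigma$ in each direction, which can be far more than the margin $\gamma$. After denoising, however, the tube has typically widened only by order $\sigma^2\log(1/\sigma)$. Tube fitting can then be applied to the denoised queries.

**Theorem 4.1** (Recovery from an $L^2$-accurate score). *There is $c_0=c_0(K,f_-)>0$ such that the following holds with $\theta=c_0\gamma^{(K-1)/2}/4$. Let $Q\in\mathcal Q_k$ with $k\le K$, and suppose*

$$0<\sigma^2\le\frac{c\gamma}{\log(e/\gamma)},\qquad \mathcal E_{Q,\sigma}(\widehat{\mathsf m})\le c\gamma^{(K+3)/2},\qquad n\ge Cn_\gamma .$$

*Then*

$$\mathbb P\Big\{\widehat d_\theta\big(\widehat{\mathsf m}(W_1),\dots,\widehat{\mathsf m}(W_n)\big)\ne k\Big\}\le\exp\big(-cn\gamma^{(K-1)/2}\big).$$

See Appendix E.1 for the proof. The theorem covers every identifiable noise level, and $\widehat{\mathsf m}$ need not be continuous. It includes the scales $\sigma\ll\xi_0$, at which LHSD can fail [1, Theorem 4.1].

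### 4.2 Above the critical scale

The restriction on $\sigma$ comes from the problem itself.

**Theorem 4.2** (Loss of dimension information). *Suppose Assumption 2.1 holds, and let $1\le d<k\le K$. For every $A\ge1$ there are $L=L(A)$ and $\gamma_A=\gamma_A(K)>0$ with the following property. For $\gamma\le\gamma_A$, there exist $Q\in\mathcal Q_d$ and $Q'\in\mathcal Q_k$ such that*

$$\|Q_\sigma-Q'_\sigma\|_{\rm TV}\le\gamma^A,\qquad \mathcal E_{Q',\sigma}(\mathsf m_{Q,\sigma})\le\gamma^A\qquad\text{for all }\ \sigma^2\ge\frac{L\gamma}{\log(e/\gamma)}.$$

*At these scales, every procedure supplied with the denoiser $\mathsf m_{Q,\sigma}$ errs with probability at least $(1-n\gamma^A)/2$ under $Q$ or under $Q'$.*

The proof is in Appendix E.2. In the original units, the two theorems place the critical scale at

$$\sigma^2\asymp\frac{\tau_0(\tau_0-2\xi_0)}{\log\big(e\tau_0/(\tau_0-2\xi_0)\big)} .$$

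## 5 DISCUSSION

One length, $\sqrt\gamma$, governs all of these results. The evidence against a lower dimension $d$ can be confined to a layer of that width around a set of codimension $d$. The mass of the layer sets the stability modulus and the error exponent. Its width, divided by $\sqrt{\log(e/\gamma)}$, sets the diffusion scale at which the evidence disappears.

### 5.1 Limitations and future work

The estimator searches over manifolds, and we claim no efficient algorithm and report no experiments. Although the order of the error exponent is sharp, the sample size needed for constant error is located only between $\gamma^{-(K-1)/2}$ and $\gamma^{-K/2}\log(e/\gamma)$. Our extremal laws do not have uniformly bounded latent densities as $\gamma\downarrow0$. Whether a fixed upper density bound changes the exponent or the critical scale remains open.

## APPENDIX

| Content | Location |
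|---|---|
| Earlier results and sources of the techniques | Appendix A |
| Notation and standard facts | Appendix B |
| Proofs of Theorems 2.1 and 2.2 | Appendix C |
| Proofs of Theorems 3.1 and 3.2 | Appendix D |
| Proofs of Theorems 4.1 and 4.2 | Appendix E |

## A RELATED WORK

**Statistical theory for dimension and topology.** Dimension can be estimated with superexponentially small error from noiseless data [15], and with exponentially small error in a deconvolution model [16]. Unions of balls recover the homotopy type up to Hausdorff noise $(3-\sqrt8)\tau_0$, and this is tight for that method [3]. These results do not describe the approach to $\xi_0=\tau_0/2$. Searching over manifolds of prescribed reach follows the viewpoint of [11].

**Score-based estimators.** LHSD was introduced in [18]. Guarantees under small Gaussian observation noise appear in [8, 17], and minimax rates for finite-scale dimension fields appear in [19, 1]. The preprint [20] studies when metric graphs can share a score and when $L^2$ score accuracy determines their topology. It is close in spirit to Section 4, with a different model and target.

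**Techniques.** Lemma C.1 is a version of the known convexity of small balls in sets of positive reach [4, 6], which we prove in the form needed. The vanishing of top homology on proper open subsets is used for metric comparisons in [7]. Acyclic carriers are classical, and averaging over translated cubes goes back to [10]. Posterior localization by covering arguments appears in [5, 13]. The proof of Theorem 4.2 is a form of moment matching for Gaussian mixtures; see [23].

**Relation to the present work.** The closest work is [1], from which we take the noise model, the notion of LMD and the threshold $2\xi_0=\tau_0$. To our knowledge, the bound on the uncovered set, the two-sphere extremal laws, the exponent $d/2$ and the critical scale are new.

## B NOTATION AND GEOMETRIC PRELIMINARIES

Balls $\mathbb B(x,r)$ are open, and $S^{<r}:=\bigcup_{x\in S}\mathbb B(x,r)$. An *$r$-net* is a maximal subset with mutual distances at least $r$. Homology has coefficients in $\mathbb Z_2$. We use the following published facts for $N\in\mathfrak M_k$.

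**Reach** [9, Theorems 4.8 and 4.18]. The projection $\pi_N$ is continuous on $N^{<1}$, and $z-\pi_N(z)$ is normal to $N$ at $\pi_N(z)$. Moreover,

$$|\langle v,y-x\rangle|\le\tfrac12\|v\|\,\|y-x\|^2\qquad(x,y\in N,\ v\perp T_xN).\tag{1}$$

**Charts** [2, Lemma 1]. For $y\in N$ and $v\in T_yN$ with $\|v\|<1/4$, the exponential map has the form $\Phi(v)=y+v+E(v)$, where $E(0)=0$ and $\|DE(v)\|_{\rm op}\le\frac54\|v\|$. Consequently,

$$\|E(v)\|\le\|v\|^2,\qquad\tfrac12\|v-v'\|\le\|\Phi(v)-\Phi(v')\|\le\tfrac32\|v-v'\|.\tag{2}$$

**Homology** [12, Theorem 3.26 and Proposition 3.29]. A connected boundaryless $r$-manifold has $H_i=0$ for $i>r$. Its group $H_r$ is $\mathbb Z_2$ if the manifold is compact and $0$ otherwise.

Now let $Y=X+\xi$ represent a law in $\mathcal Q_k$ on $N$. Expanding the square and using (1) with $\xi_0\le1/2$ gives, simultaneously for all $y\in N$,

$$\|\xi\|^2+\tfrac12\|X-y\|^2\le\|Y-y\|^2\le\|\xi\|^2+\tfrac32\|X-y\|^2,\qquad\|\xi\|^2\le\frac{1-\gamma}4.\tag{3}$$

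Let $\omega_j$ be the volume of the unit ball of $\mathbb R^j$, and put $a:=f_-\min_{j\le K}\omega_j8^{-j}$. Applying (2) to the tangent ball of radius $r/4$ yields

$$\mathbb P\{X\in\mathbb B(y,r)\}\ge ar^k\qquad(y\in N,\ 0<r\le1).\tag{4}$$

Hence, for $r\le1$, an $r$-net of $N$ has at most $a^{-1}(2/r)^k$ points. Taking $r=1$ and using connectedness gives $\operatorname{diam}N\le\Delta:=2^{K+1}/a$.

## C STABLE IDENTIFIABILITY

In Appendices C.1 and C.2, fix $M\in\mathfrak M_d$ and $N\in\mathfrak M_k$ with $1\le d<k$. The set $\mathcal B=N\setminus M^{<1}$ is compact.

### C.1 Local homology of the covered set

A *cell* of $N$ is a nonempty intersection of $N$ with a finite, nonempty family of open balls of radii at most $1$.

**Lemma C.1** (Convexity of cells). *If $U$ is a cell, then $\operatorname{conv}U\subset N^{<1}$ and $\pi_N(\operatorname{conv}U)\subset U$. In particular, $U$ is contractible.*

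*Proof.* It suffices to treat $U=N\cap\mathbb B(z,r)$. Let $u=\sum\lambda_jp_j$ be a convex combination of points of $U$. Since

$$\sum\lambda_j\|p_j-u\|^2\le\sum\lambda_j\|p_j-z\|^2<1,$$

we have $\delta:=\operatorname{dist}(u,N)<1$. Put $y=\pi_N(u)$. If $\delta=0$, then $y=u\in U$.

Otherwise let $o=y+(u-y)/\delta$. By (1), $\|p_j-o\|\ge1$. The affine function

$$g(w)=\|w-z\|^2-r^2-\|w-o\|^2+1$$

is therefore negative at each $p_j$, and hence at $u$. Also $g(o)\ge0$ and $u=(1-\delta)y+\delta o$. Thus $\|y-z\|^2-r^2=g(y)<0$.

For any fixed $p\in U$, the map $(y,t)\mapsto\pi_N((1-t)y+tp)$ now contracts $U$. □

**Lemma C.2** (Vanishing homology). *If $U$ is a cell of $N$ and $M\not\subset U^{<1}$, then $H_i(U\setminus\mathcal B)=0$ for all $i\ge d$.*

*Proof.* The set $V=M\cap U^{<1}$ is a proper open subset of the connected manifold $M$. It has no compact component, so $H_i(V)=0$ for $i\ge d$. The projection $\pi_M$ maps $U\setminus\mathcal B$ continuously into $V$.

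Choose a locally finite partition of unity $(\lambda_j)$ on $V$ and points $p_j\in U$ such that $\lambda_j$ is supported in $\mathbb B(p_j,1)$. Define the continuous map

$$\Psi(x):=\pi_N\Big(\sum_j\lambda_j(x)p_j\Big),\qquad x\in V.$$

Every $p_j$ with $\lambda_j(x)>0$ lies in the cell $U\cap\mathbb B(x,1)$. By Lemma C.1, so does $\Psi(x)$. This cell is contained in $U\setminus\mathcal B$.

For $y\in U\setminus\mathcal B$ and $x=\pi_M(y)$, both $y$ and $\Psi(x)$ lie in $U\cap\mathbb B(x,1)$. Hence $\pi_N((1-t)y+t\Psi(\pi_My))$ is a homotopy within $U\setminus\mathcal B$ from the identity to $\Psi\circ\pi_M$. The identity of $H_i(U\setminus\mathcal B)$ thus factors through $H_i(V)=0$. □

**Lemma C.3** (A base point). *There is $y_0\in\mathcal B$ such that $U_0:=N\cap\mathbb B(y_0,1/10)$ satisfies $M\not\subset U_0^{<1}$.*

*Proof.* **Step 1: $\mathcal B$ is nonempty.** Otherwise $\pi_M$ moves every point of $N$ by less than $1$. Then $\pi_N((1-t)y+t\pi_My)$ deforms the identity of $N$ to a map that factors through the $d$-manifold $M\cap N^{<1}$. This contradicts $H_k(N)\ne0$.

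**Step 2: If the lemma fails, $\mathcal B$ is small.** Suppose it fails. Then $M\subset\mathbb B(y,1.1)$ for every $y\in\mathcal B$. By Lemma C.1 applied to $M$, which is not contractible, $M$ lies in no open unit ball. Given $y,y'\in\mathcal B$, choose $x\in M$ at distance at least $1$ from $(y+y')/2$. The parallelogram identity gives

$$1+\tfrac14\|y-y'\|^2\le\tfrac12\|x-y\|^2+\tfrac12\|x-y'\|^2<1.21,$$

so $\|y-y'\|<1$. Fix $y_0\in\mathcal B$ and put $U=N\cap\mathbb B(y_0,1)$. Then $\mathcal B\subset U$ and $M\subset U^{<1}$.

**Step 3: Contracting $N$.** Choose a continuous $\chi:N\to[0,1]$ that vanishes near $\mathcal B$ and equals $1$ outside $U$. Set

$$F_t(y)=y+t\chi(y)(\pi_M(y)-y),$$

with $F_t(y)=y$ on $\mathcal B$. This homotopy stays in $N^{<1}$. If $y\notin U$, then $F_1(y)\in M\subset U^{<1}$. If $y\in U$, then $F_1(y)\in\mathbb B(y,1)\subset U^{<1}$.

The set $U^{<1}\subset N^{<1}$ is a union of balls containing $y_0$, so it is star-shaped. The inclusion $N\to N^{<1}$ is therefore null-homotopic. Composing with $\pi_N$ contracts $N$, a contradiction. □

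### C.2 Size of the uncovered set

Take $y_0$ and $U_0$ from Lemma C.3, and let $\Phi$ be the chart (2) at $y_0$. Identify $T_{y_0}N$ with $\mathbb R^k$ through an orthonormal basis $e_1,\dots,e_k$. Put $s=1/(25k)$.

**Lemma C.4** (Skeletons meet the uncovered set). *For every $w\in[-s/2,s/2]^k$, some $d$-dimensional face $F$ of the cube $I=w+[-s,s]^k$ satisfies $\Phi(F)\cap\mathcal B\ne\varnothing$.*

*Proof.* **Step 1: A cell for each face.** For $v\in I$, we have $\|v\|^2\le\frac94ks^2=0.09\,s$, and in particular $\|v\|\le0.06$. So (2) gives $\Phi(I)\subset U_0$.

On the facet $\{v_i=w_i\pm s\}$ we have $\pm v_i\ge s/2$. There (2) yields

$$\|\Phi(v)-(y_0\pm e_i)\|^2\le1+\tfrac94\|v\|^2-s+2\|v\|^2<1.$$

Associate to this facet the ball $\mathbb B(y_0\pm e_i,1)$, which omits $y_0$.

For a face $F$, let $U_F$ be the intersection of $U_0$ with the balls of all facets containing $F$. In particular, $U_I=U_0$. Each $U_F$ is a cell containing $\Phi(F)$, and $F'\subset F$ implies $U_{F'}\subset U_F$. For proper faces, $y_0\notin U_F$. Since $U_F\subset U_0$, Lemma C.2 gives

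$$H_i(U_F\setminus\mathcal B)=0\qquad(i\ge d).\tag{5}$$

**Step 2: Filling the faces away from $\mathcal B$.** Write $F'\prec F$ when $F'$ is a facet of $F$. Triangulate $I$ compatibly with its faces and order the vertices. Let $\alpha_F$ be the singular chain obtained by applying $\Phi$ to the sum of the top simplices of $F$. Then $\partial\alpha_F=\sum_{F'\prec F}\alpha_{F'}$.

Suppose the lemma fails. We construct chains $\beta_F$ in $U_F\setminus\mathcal B$ with $\partial\beta_F=\sum_{F'\prec F}\beta_{F'}$, by induction on $\dim F$. For $\dim F\le d$, take $\beta_F=\alpha_F$. For larger $F$, the sum $\sum_{F'\prec F}\beta_{F'}$ is a cycle, because each face of codimension two occurs twice in its boundary. Its degree is at least $d$, so (5) supplies $\beta_F$.

**Step 3: Comparing the two fillings.** For proper faces, we construct chains $\eta_F$ in $U_F$ with

$$\partial\eta_F=\alpha_F+\beta_F+\sum_{F'\prec F}\eta_{F'}.$$

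Take $\eta_F=0$ for $\dim F\le d$. For larger $F$, the right side is by induction a cycle of positive degree. It bounds because $U_F$ is contractible.

Summing over the facets of $I$ gives

$$\partial\alpha_I=\partial\Big(\beta_I+\sum_{F\prec I}\eta_F\Big).$$

The chain in parentheses lies in $U_0\setminus\{y_0\}$, since $y_0\in\mathcal B$ and $y_0\notin U_F$ for $F\prec I$.

On the other hand, $\Phi$ is a chart and $0$ is interior to $I$. Hence $\alpha_I$ generates $H_k(U_0,U_0\setminus\{y_0\})\cong\mathbb Z_2$. The boundary map from this group to $H_{k-1}(U_0\setminus\{y_0\})$ is injective because $H_k(U_0)=0$. So $\partial\alpha_I$ does not bound in $U_0\setminus\{y_0\}$, a contradiction. □

*Proof of Theorem 2.1.* Let $y_1,\dots,y_J$ be an $h$-net of $\mathcal B$, and put $m=k-d$. By (2), each set $\Phi^{-1}(\mathbb B(y_j,h))$ has diameter at most $4h$.

A $d$-face of $w+[-s,s]^k$ is specified by $m$ equations $v_i=w_i\pm s$, and there are $2^m\binom kd$ choices. If a specified face meets $\Phi^{-1}(\mathbb B(y_j,h))$, the corresponding $m$ coordinates of $w$ lie in fixed intervals of length $4h$. By Lemma C.4, every $w\in[-s/2,s/2]^k$ satisfies such a condition for some face and some $j$. Comparing volumes gives

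$$s^k\le J\,2^m\binom kd(4h)^ms^d,$$

which is the stated bound. □

### C.3 Separation of the observed laws

Fix a law in $\mathcal Q_k$ with representation $(N,X,\xi)$. Put

$$h:=\sqrt\gamma/50,\qquad p_h:=a(h/2)^k,\qquad c_0:=a(1600K)^{-K},$$

and let $\Gamma$ be an $h$-net of $N$, so that $|\Gamma|\le1/p_h$. For $1\le d<k$ and $S\subset\Gamma$, define

$$J_d:=\Big\lceil\tbinom kd^{-1}(400kh)^{d-k}\Big\rceil,\qquad O_S:=\bigcup_{p\in S}\mathbb B(p,h/2).$$

The balls in this union are disjoint. By (4), whenever $|S|=J_d$,

$$\mathbb P(X\in O_S)\ge J_dp_h\ge c_0\gamma^{d/2}.\tag{6}$$

Call a pair $(x,z)\in N\times\mathbb R^D$ *faithful* if $\|z-y\|<1/2$ for every $y\in N$ with $\|y-x\|\le2h$. The pair $(X,Y)$ is almost surely faithful, by (3) and $6h^2<\gamma/4$.

**Lemma C.5** (Witness sets). *For every $M\in\mathfrak M_d$ with $d<k$, there is $S\subset\Gamma$ with $|S|=J_d$ such that every faithful pair $(x,z)$ with $x\in O_S$ satisfies $\operatorname{dist}(z,M)>1/2$.*

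*Proof.* Theorem 2.1 gives $J_d$ points of $\mathcal B(M,N)$ at mutual distance at least $2h$. Each is at distance less than $h$ from a point of $\Gamma$, and these net points are distinct. Let $S$ consist of them. If $x\in O_S$, some $y\in\mathcal B$ has $\|x-y\|<3h/2$. Faithfulness gives $\operatorname{dist}(z,M)\ge1-\|z-y\|>1/2$. □

*Proof of Theorem 2.2(i).* Let $M$ be a latent manifold of $Q$. The set $\{z:\operatorname{dist}(z,M)>1/2\}$ is $Q$-null. By Lemma C.5 and (6), applied to $Q'$, its $Q'$-measure is at least $c_0\gamma^{d/2}$. □

### C.4 Two spheres through each other's centers

Decompose $\mathbb R^{k+1}\subset\mathbb R^D$ orthogonally as $\mathbb R\mathbf e\oplus V\oplus V'$, where $\|\mathbf e\|=1$ and $\dim V=d$. Let $N$ be the unit sphere of $\mathbb R^{k+1}$. Let $M$ be the unit sphere of $\mathbb R\mathbf e\oplus V$ centered at $\mathbf e$. Then $M\in\mathfrak M_d$ and $N\in\mathfrak M_k$.

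For $z=x\mathbf e+v+v'$, put $\rho=((1-x)^2+\|v\|^2)^{1/2}$. Then

$$\operatorname{dist}(z,M)^2=(\rho-1)^2+\|v'\|^2=\|z\|^2-2\big(\rho-(1-x)\big).\tag{7}$$

In particular, $\mathcal B(M,N)=N\cap V^\perp$ is a $(k-d)$-sphere.

Let $r_0=1-\xi_0=(1+\gamma)/2$. Shrink $M$ and $N$ about their centers to radius $r_0$, and let $\mu_M,\mu_N$ be the uniform probability measures on the resulting spheres. A point of either sphere has the form

$$z_t=o+r_0(u\cos t+b\sin t),\qquad0\le t\le\pi/2,\tag{8}$$

where $o$ is the center and $b\in V$, $u\perp V$ are unit vectors. The triple $(u,b,t)$ is almost surely unique.

**Lemma C.6** (Common part of the tubes). *If $\sin^2t\ge8\gamma$, then $z_t$ is within distance $\xi_0$ of both $M$ and $N$.*

*Proof.* Each shrunken sphere is at distance $\xi_0$ from its own manifold, so only the other manifold needs checking.

If $o=0$, then $\rho+1-x\le4$, and so $\rho-(1-x)\ge\|v\|^2/4\ge(\sin^2t)/16$. By (7), $\operatorname{dist}(z_t,M)^2\le r_0^2-\gamma=\xi_0^2$.

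If $o=\mathbf e$, then $u=\pm\mathbf e$ and $\|z_t\|^2=1+r_0^2\pm2r_0\cos t$. Since $\cos t\le1-4\gamma$, we have $2r_0\cos t\le1-3\gamma$. Therefore

$$r_0^2\le\|z_t\|^2\le r_0^2+2-2\gamma=(2-r_0)^2,$$

which says that $\operatorname{dist}(z_t,N)\le\xi_0$. □

Let $t_0=5\sqrt\gamma$, and assume $\gamma$ is small enough that $2t_0<\pi/2$. Then $\sin^2t_0>8\gamma$. For $\bullet\in\{M,N\}$, split $\mu_\bullet=\mu_\bullet^{\rm bad}+\mu_\bullet^{\rm good}$ according to $t<t_0$ or $t\ge t_0$. On either sphere, $t$ has density at most $C\sin^{d-1}t$. Writing $|\cdot|$ for total mass,

$$\kappa:=|\mu_M^{\rm bad}|+|\mu_N^{\rm bad}|\le C\gamma^{d/2}.\tag{9}$$

We imitate the bad parts by extrapolation from the good parts. For an integer $\ell\ge1$, take the nodes $t_j=t_0(1+j/\ell)$, $0\le j\le\ell$, with Lagrange polynomials $\lambda_j$. Then $\sum_j\lambda_j=1$, and for $0\le t\le t_0$,

$$\sum_{j=0}^\ell|\lambda_j(t)|\le\sum_{j=0}^\ell\frac{(2\ell)^\ell}{j!(\ell-j)!}=\frac{(4\ell)^\ell}{\ell!}\le(4e)^\ell.\tag{10}$$

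Let $\lambda_j^\pm$ denote positive and negative parts. Keeping $(u,b)$ fixed when replacing $t$ by $t_j$, define

$$\nu_\bullet^\pm:=\int\sum_j\lambda_j^\pm(t)\,\delta_{z_{t_j}}\,d\mu_\bullet^{\rm bad}(u,b,t),\qquad\nu_\bullet:=\nu_\bullet^+-\nu_\bullet^-.$$

Finally, set $\Lambda=2+|\nu_M^-|+|\nu_N^-|$ and

$$Q:=\frac{\mu_M+\nu_M^-+\mu_N^{\rm good}+\nu_N^+}{\Lambda},\qquad Q':=\frac{\mu_N+\nu_N^-+\mu_M^{\rm good}+\nu_M^+}{\Lambda}.\tag{11}$$

**Lemma C.7** (Admissible pair). *If Assumption 2.1 holds and $(4e)^\ell\kappa\le1$, then $Q\in\mathcal Q_d$, $Q'\in\mathcal Q_k$, and*

$$\Lambda(Q-Q')=(\mu_M^{\rm bad}-\nu_M)-(\mu_N^{\rm bad}-\nu_N).\tag{12}$$

*Proof.* Since $|\nu_\bullet^+|=|\mu_\bullet^{\rm bad}|+|\nu_\bullet^-|$, both measures have mass one. By Lemma C.6, they are carried by the closed $\xi_0$-tubes of $M$ and $N$, respectively. By (10), $\Lambda\le3$. Thus $Q\ge\mu_M/3$, and its projection dominates $\operatorname{vol}_M/(3\operatorname{vol}\mathbb S^d)\ge f_-\operatorname{vol}_M$. The same argument applies to $Q'$. Subtraction gives (12). □

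*Proof of Theorem 2.2(ii).* For $\gamma\le\gamma_0$, take $\ell=1$. By (9), (10) and (12), $\|Q-Q'\|_{\rm TV}\le(1+4e)\kappa\le C\gamma^{d/2}$. For $\gamma>\gamma_0$, take the uniform laws on $M$ and $N$ and enlarge $C$. □

**Remark C.1** (Smooth latent densities). For $t\ge t_0$, the distance to the other manifold in Lemma C.6 is strictly less than $\xi_0$. After a slight increase of $r_0$, both good parts therefore lie in the interior of both tubes.

Take a smooth cutoff $\chi(t)\in[0,1]$ equal to $1$ for $t\le t_0$ and $0$ for $t\ge2t_0$. Let $\widetilde\mu$ be the convolution of $(1-\chi)\mu_M+(1-\chi)\mu_N$ with a narrow smooth radial bump. Normalize $\widetilde\mu+\chi\mu_M$ and $\widetilde\mu+\chi\mu_N$, whose masses lie in $[1,2]$. The resulting laws are at distance $O(\gamma^{d/2})$.

Their projections onto $M$ and $N$, respectively, have smooth densities, because the projections are smooth submersions on the tubes. By rotational symmetry, mollifying $(1-\chi)\mu_\bullet$ and projecting onto its own sphere replaces $1-\chi$ by a local average of itself. This average converges uniformly as the bump narrows. So both densities are at least $f_-$ for a sufficiently narrow bump.

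## D FINITE-SAMPLE MINIMAX THEORY

### D.1 Minimax lower bound

*Proof of Theorem 3.1.* Take the pair of Theorem 2.2(ii) with $d=K-1$ and $k=K$. Put $\delta=\|Q-Q'\|_{\rm TV}$, which is at most $1/2$ for $\gamma\le\gamma_0$. Both $Q^n$ and $Q'^n$ dominate $(Q\wedge Q')^n$. Hence the two error probabilities of any estimator sum to at least $(1-\delta)^n\ge e^{-2n\delta}$. □

### D.2 Minimax upper bound

Use the notation of Appendix C.3, and let $\theta=c_0\gamma^{(K-1)/2}/4$.

**Lemma D.1** (Uniform occupancy). *Let $X_1,\dots,X_n$ be independent copies of $X$, with $n\ge Cn_\gamma$. With probability at least $1-Ke^{-n\theta/4}$, the set $O_S$ contains more than $2\theta n$ of the $X_i$, for every $d<k$ and every $S\subset\Gamma$ with $|S|=J_d$.*

*Proof.* By (6) and the Chernoff bound, a fixed $O_S$ contains at most $nJ_dp_h/2$ points with probability at most $\exp(-nJ_dp_h/8)$. There are at most $p_h^{-J_d}$ choices of $S$. The condition on $n$ ensures $np_h\ge16\log(1/p_h)$, so the union bound for a given $d$ is at most $\exp(-nJ_dp_h/16)$. Now use $J_dp_h\ge4\theta$ and sum over $d$. □

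*Proof of Theorem 3.2.* The manifold $N$ shows that $\widehat d_0\le k$ almost surely. All pairs $(X_i,Y_i)$ are faithful. On the event of Lemma D.1, Lemma C.5 shows that every manifold of smaller dimension is farther than $1/2$ from some observation. Hence $\widehat d_0=k$. Since $n\theta\ge c_0C/4$, the factor $K$ is absorbed by enlarging $C$. □

## E THE CRITICAL DIFFUSION SCALE

### E.1 Recovery below the critical scale

Keep the notation of Appendix C.3.

**Lemma E.1** (Denoised points are faithful). *For every $\sigma>0$ and every Borel $\widehat{\mathsf m}$,*

$$\mathbb P\big\{(X,\widehat{\mathsf m}(W))\text{ is not faithful}\big\}\le\Big(1+\frac{\Delta^2}{h^2}\Big)\frac{e^{-h^2/(2\sigma^2)}}{p_h}+\frac{64\,\mathcal E_{Q,\sigma}(\widehat{\mathsf m})}{\gamma^2}.\tag{13}$$

*Proof.* **Step 1: Locating the latent point.** Let $\widehat x=\widehat x(W)$ and $x^*=x^*(X)$ be the points of $\Gamma$ nearest to $W$ and to $X$, with a fixed rule for ties. Put $\delta_0=p_h^{-1}e^{-h^2/(2\sigma^2)}$.

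Since $G$ is independent of $X$, a Gaussian union bound shows that, with probability at least $1-\delta_0$,

$$\sigma\langle G,x-x^*\rangle\le h\|x-x^*\|\qquad\text{for all }x\in\Gamma.$$

The inequality $\|W-\widehat x\|\le\|W-x^*\|$ is equivalent to

$$\|Y-\widehat x\|^2\le\|Y-x^*\|^2+2\sigma\langle G,\widehat x-x^*\rangle.$$

On the event above, (3) shows that $r=\|X-\widehat x\|$ satisfies $\frac12r^2\le\frac32h^2+2h(r+h)$. Hence $r\le6h$.

**Step 2: Localizing the posterior.** Let $\psi(W)=\mathbb P(\|X-\widehat x\|>6h\mid W)$, so that $\mathbb E\psi\le\delta_0$. By Markov's inequality, the event

$$\|X-\widehat x\|\le6h,\qquad\psi(W)\le h^2/\Delta^2,\qquad\|\widehat{\mathsf m}(W)-\mathsf m_{Q,\sigma}(W)\|\le\gamma/8$$

fails with probability at most the right side of (13).

**Step 3: Faithfulness.** Work on this event, and let $y\in N$ satisfy $\|y-X\|\le2h$. Then $\|y-\widehat x\|\le8h$. If $\Pi_W$ is the conditional law of $X$ given $W$, then

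$$\int\|x-y\|^2\,\Pi_W(dx)\le(14h)^2+\Delta^2\psi(W)\le197h^2.$$

Since (3) holds for all $y$ simultaneously, Jensen's inequality gives

$$\|\mathsf m_{Q,\sigma}(W)-y\|^2\le\frac{1-\gamma}4+296h^2<\frac14-\frac\gamma8\le\Big(\frac12-\frac\gamma8\Big)^2.$$

Therefore $\|\widehat{\mathsf m}(W)-y\|<1/2$. □

*Proof of Theorem 4.1.* The first term of (13) is at most $C\gamma^{-K/2-1}(\gamma/e)^{1/(5000c)}$. The second is at most $64c\gamma^{(K-1)/2}$. For sufficiently small $c$, their sum is at most $\theta/2$. By the Chernoff bound, at most $\theta n$ of the pairs $(X_i,\widehat{\mathsf m}(W_i))$ are unfaithful, except with probability $e^{-n\theta/6}$.

Intersect this event with that of Lemma D.1. Each faithful pair has its second point in $N^{<1/2}$, so $\widehat d_\theta\le k$. For any $M\in\mathfrak M_d$ with $d<k$, the witness set of Lemma C.5 contains more than $2\theta n$ latent points. More than $\theta n$ of them belong to faithful pairs, and the corresponding denoised points are farther than $1/2$ from $M$. Thus $\widehat d_\theta=k$.

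The failure probability is at most $(K+1)e^{-n\theta/6}$. The prefactor is absorbed as in Appendix D.2. □

### E.2 Indistinguishability above the critical scale

*Proof of Theorem 4.2.* **Step 1: Parameters.** Use the pair (11) with

$$\ell=\big\lfloor\tfrac1{10}\log(1/\gamma)\big\rfloor,\qquad R=4t_0e^{10(A+1)},\qquad L=800e^{20(A+1)}.$$

We have $(4e)^\ell\le\gamma^{-1/4}$ and $\kappa\le C\gamma^{1/2}$. For small $\gamma$, it follows that $\ell\ge1$, that $R\le1$, and that Lemma C.7 applies. The condition on $\sigma$ gives $R^2/\sigma^2\le\frac12\log(e/\gamma)$.

**Step 2: Extrapolation along one circle.** Fix $(o,u,b)$ in (8), and let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_D)$. For each $w\in\mathbb R^D$, the function

$$F_t(w):=(1,z_t)\,\varphi_\sigma(w-z_t)$$

extends to an entire $\mathbb C^{D+1}$-valued function of $t$.

For complex $\zeta$ with $|\zeta|=R$, we have $\|z_\zeta\|\le1+\sqrt{\cosh2}\le3$ and $\|\operatorname{Im}z_\zeta\|\le\sinh R\le\sqrt2R$. Also

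$$|\varphi_\sigma(w-z_\zeta)|=\varphi_\sigma(w-\operatorname{Re}z_\zeta)\exp\big(\|\operatorname{Im}z_\zeta\|^2/(2\sigma^2)\big).$$

Hence $\int\|F_\zeta(w)\|\,dw\le4e^{R^2/\sigma^2}\le4\sqrt{e/\gamma}$.

For $0\le t<t_0$, the residue theorem gives Hermite's formula

$$F_t-\sum_{j=0}^\ell\lambda_j(t)F_{t_j}=\frac1{2\pi i}\oint_{|\zeta|=R}\ \prod_{j=0}^\ell\frac{t-t_j}{\zeta-t_j}\ \frac{F_\zeta}{\zeta-t}\,d\zeta.$$

Here $|t-t_j|\le2t_0$, while $|\zeta-t_j|$ and $|\zeta-t|$ are at least $R/2$. Integrating in $w$ gives

$$\int\Big\|F_t-\sum_j\lambda_j(t)F_{t_j}\Big\|\,dw\le2\Big(\frac{4t_0}R\Big)^{\ell+1}\cdot4\sqrt{e/\gamma}\le14\gamma^{A+1/2}.\tag{14}$$

**Step 3: Densities and denoisers.** Write $q,\mathsf m$ and $q',\mathsf m'$ for the smoothed densities and exact denoisers of $Q$ and $Q'$. Then

$$(q,q\mathsf m)(w)=\int(1,z)\varphi_\sigma(w-z)\,Q(dz),$$

and likewise for $Q'$. Integrate (14) against $\mu_M^{\rm bad}$ and $\mu_N^{\rm bad}$, and use (12). This gives

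$$\int|q-q'|\le14\gamma^{A+1/2},\qquad\int\|q\mathsf m-q'\mathsf m'\|\le14\gamma^{A+1/2}.$$

Both laws are carried by $\{\|z\|\le2\}$, so $\|\mathsf m\|,\|\mathsf m'\|\le2$. From the identity $q'(\mathsf m-\mathsf m')=(q\mathsf m-q'\mathsf m')+(q'-q)\mathsf m$, we obtain

$$\mathcal E_{Q',\sigma}(\mathsf m)\le4\int q'\|\mathsf m-\mathsf m'\|\le168\gamma^{A+1/2}.$$

For small $\gamma$, both this loss and $\|Q_\sigma-Q'_\sigma\|_{\rm TV}$ are at most $\gamma^A$.

**Step 4: Testing.** A procedure supplied with $\mathsf m$ receives the same denoiser under both laws. The laws of its $n$ queries differ by at most $n\gamma^A$ in total variation. Its two error probabilities therefore sum to at least $1-n\gamma^A$. □
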